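# On the Price of Clean Generalization in Robust Memorization from Two Views: Network Size and Description Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarially trained networks fit their training set robustly and fail on perturbed test data, yet they classify clean test data well. Li and Li (2025) call this *clean generalization and robust overfitting (CGRO)*. One of their explanations is that CGRO networks are cheap to represent. We ask whether the *cheapest* robust fit of the training set generalizes on clean data, and we show that it need not. *First*, we construct balanced, linearly separable data in dimension $D$ on which $\tilde O(N)$ parameters fit $N$ samples robustly in $\ell_\infty$. Every robust fit of bounded depth with fewer than $\tilde\Theta(ND)$ parameters misclassifies 99% of the clean test points. The factor $D$ is the largest possible, up to logarithms. *Next*, we determine when this price can arise. It vanishes once a Lipschitz clean classifier has margin above half the perturbation radius, and one half is the exact threshold. If robust memorization costs $b$ bits per sample, then clean error $\varepsilon$ costs at most $2^{(1+o(1))b/\varepsilon}$ bits per sample, and this exponent is optimal. *Finally*, we prove related failures for Euclidean perturbations.

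## 1 Introduction

Small perturbations of the input can change the prediction of an accurate neural network (Szegedy et al., 2014). The usual defense is adversarial training (Madry et al., 2018), which asks the network to be correct on a ball around each training example. Networks meet this requirement, but their robustness transfers poorly to new examples (Rice et al., 2020). Their clean accuracy transfers well.

Li and Li (2025) give an account of this CGRO phenomenon in terms of representation complexity. They take a clean classifier and add an indicator of each of the $N$ training balls, at a cost of $\tilde O(ND)$ parameters. A classifier that is robust on the whole distribution can need exponentially many. This suggests that a learner with limited resources settles for CGRO.

One competitor is missing from this comparison. The training objective asks only for a robust fit of the sample, and a network may achieve that without containing a clean classifier. A ball indicator can tell that an input lies in no training ball, and so it can defer to the clean classifier. A general robust fit need not have this ability. We are led to the following question:

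> *Does the simplest network that robustly fits the training set generalize on clean data? If not, how much more does clean generalization cost?*

For ordinary interpolation, Occam's razor gives a positive answer whenever a simple classifier is always correct (Blumer et al., 1987). For robust interpolation we obtain the following results.

- In Section 3, we define the cost of robust memorization with and without clean generalization.
- In Section 4, we show that the smallest robust interpolator can be wrong on almost all clean data, although one coordinate determines the label (Theorem 4.1). The worst-case price of clean generalization under $\ell_\infty$ perturbations is a factor $\tilde\Theta(D)$ in size (Corollary 4.2 and Theorem 4.3).
- In Section 5, we prove two bounds on this price for all $\ell_p$ norms. One depends on the margin of the clean classifier (Theorem 5.1), and the other on the number of bits used for memorization (Theorem 5.2). Both are sharp for $\ell_\infty$.
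- In Section 6, we give lower bounds for Euclidean perturbations.

## 2 Additional Related Work

**Robust Memorization.** Gao et al. (2019) show that robustly fitting every separated dataset requires VC dimension $\Omega(ND)$. Li et al. (2022), Yu et al. (2024), Egosi et al. (2025) and Kim et al. (2025) bound the size and width that networks need for this task. Their lower bounds concern data that are hard to memorize. Ours holds on data that are easy to memorize, so the factor $D$ is due to clean generalization. Shi et al. (2024), like Li and Li, construct robust fits with good standard generalization.

**Minimal Interpolators.** Manoj and Srebro (2023) prove that the shortest interpolating program overfits in a *tempered* way: its error is small whenever a simple rule has small error. Harel et al. (2024) prove this for minimum-size threshold networks with binary weights. We show that the analogous statement for robust interpolation fails.

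**Robustness Versus Accuracy.** Tsipras et al. (2019) give distributions on which no classifier is both accurate and robust. Nakkiran (2019) shows that such a conflict can be confined to simple classifiers. Both works concern robustness on the population. Closest to our question, Raghunathan et al. (2020) show that fitting label-preserving perturbations can increase the clean error of minimum-norm linear regression, and that unlabeled data repair this. Our lower bound applies to every small network, including one chosen with full knowledge of the distribution.

**Sources of the Techniques.** Our construction combines superimposed codes (Kautz and Singleton, 1964; Bloom, 1970) with Indyk's (2001) encoding of set containment by $\ell_\infty$ distances 1 and 3. Theorem 5.1 uses a radius-halving argument like that of Tramèr (2022). Theorem 5.2 combines Occam's razor with greedy covering, in the spirit of Blum et al. (2022).

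## 3 Preliminaries

### 3.1 Notations

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$ and $\sigma(x)=\max(x,0)$. The indicator vector of a set $A$ is $\mathbf 1_A$, and $\mathbf 1$ is the all-ones vector. Tildes hide logarithmic factors.

A *network* is an acyclic graph of ReLU units with one affine output. Skip connections are allowed. Its *size* is the number of nonzero weights and biases. Its *depth* is the number of affine maps on a longest path, so one hidden layer means depth 2.

The *description length* $K(f)$ is the length of the shortest program that prints the network $f$ on a fixed universal prefix machine. It is infinite if some weight is irrational. At most $2^V$ networks have $K(f)\le V$. To state lower bounds for both measures at once, we define the *capacity*

$$\kappa(f)=\min\big\{\operatorname{size}(f)\cdot\operatorname{depth}(f)\cdot\log(\operatorname{size}(f)+D),\ K(f)\big\}.$$

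Thus $\kappa(f)=\tilde O(\operatorname{size}(f))$ if either the depth or the number of bits per weight is polylogarithmic.

### 3.2 Problem Setup

Let $\mathcal D$ be a distribution on $\mathbb R^D\times\{-1,1\}$, and let $\mathcal S=\{(X_i,y_i)\}_{i=1}^N$ be an i.i.d. sample. We fix a norm $\ell_p$ and a training radius $\delta>0$. All distributions in this paper satisfy the first two assumptions of Li and Li.

**Assumption 3.1.** (Bounded and Separated) The support is bounded, and the $\ell_p$ distance between the two classes exceeds $2\delta$.

**Definition 3.2.** (Errors) The test error at radius $r$ is

$$\mathcal L^r(f)=\mathbb P_{(X,y)\sim\mathcal D}\big[\,yf(Z)\le 0\text{ for some }Z\text{ with }\|Z-X\|_p\le r\,\big].$$

The *clean error* is $\mathcal L^0$ and the *robust error* is $\mathcal L^\delta$. The *robust training error* is the empirical version of $\mathcal L^\delta$. A *robust interpolator* is a network whose robust training error is zero.

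A CGRO classifier has clean error $o(1)$, robust training error $o(1)$ and robust error $\Omega(1)$.

**Definition 3.3.** (Costs) $\mathrm{Mem}_L(\mathcal S)$ is the least size of a robust interpolator of depth at most $L$. $\mathrm{Gen}_{L,\varepsilon}(\mathcal S)$ is the least size of one that also has clean error at most $\varepsilon$. The corresponding least description lengths, at any depth, are $\mathrm{Mem}_K(\mathcal S)$ and $\mathrm{Gen}_{K,\varepsilon}(\mathcal S)$.

In the lower bounds we rescale the input so that $\delta=1$.

## 4 Analyzing the Price of Clean Generalization from the View of Network Size

We now state our main result. The parameters $r,\gamma_1,\gamma_2$ allow several applications, and the principal case is $r=0$, $\gamma_1=\gamma_2=1/2$.

**Theorem 4.1.** (Small Robust Interpolators Are Almost Always Wrong) *Let $p=\infty$, $\delta=1$ and $\varepsilon\in(0,1/2)$. There is $c=c(\varepsilon)>0$ such that the following holds for all large $D$ and all integers $M\in[D^3,2^{cD}]$. Let $r\in[0,1]$, and let $\gamma_1,\gamma_2>0$ satisfy $\gamma_1+\gamma_2\le1+r$. There is a distribution on $[-3,3]^D\times\{-1,1\}$, with equally likely labels and class distance at least 3, that has these properties.*

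1. *The last coordinate $t$ determines the label: $yt=\gamma_1$ with probability $1-\varepsilon/2$, and $yt=\gamma_2$ otherwise.*
2. *Every sample of $N$ points has a depth-2 robust interpolator whose size and description length are $O(N\log M)$.*
3. *For each $N\in[D,M^{1/3}]$, with probability at least $1-1/N$, every network $f$ with robust training error at most $\varepsilon^2/48$ and $\kappa(f)\le cND/\log M$ has $\mathcal L^r(f)\ge1-\varepsilon$.*
4. *Every network with $\kappa(f)\le cM$ has robust error at least $\varepsilon^2/24$.*

**Proof Sketch.** Most examples are *sparse*: each encodes one codeword, which is a set of $O(\log M)$ coordinates. A few examples are *dense*: each encodes the union of $J\approx D/\log M$ codewords and has the opposite label. We call these $J$ codewords the *ghosts* of the dense example. Ghosts never occur as sparse examples, so the classes are separated.

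To memorize the sample, predict the dense label by default and spend one neuron on each sparse example. That neuron reads only $O(\log M)$ coordinates.

For the lower bound with $r=0$, the ball around a dense example contains the sparse encodings of all its ghosts. A robust interpolator must therefore give the dense label to $\Omega(NJ)$ points that are drawn in the same way as the real sparse examples. A network of capacity $o(NJ)$ cannot tell the two groups apart, so it gives the dense label to most real sparse examples too. A reflected copy of the construction balances the labels. $\square$

**Corollary 4.2.** (Failure of Occam's Razor) *Let $D\le N\le\operatorname{poly}(D)$ and take $M=N^3$, $r=0$, $\gamma_1=\gamma_2=1/2$. For large $D$, with probability at least $1-1/N$, the following networks all have clean error at least $1-\varepsilon$:*

- *every robust interpolator of least description length;*
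- *every smallest robust interpolator of depth at most $L$, for any $2\le L\le D/\log^4D$.*

*Moreover, $\mathrm{Mem}_L(\mathcal S)=O(N\log N)$ and $\mathrm{Gen}_{L,\varepsilon}(\mathcal S)=\Omega\big(ND/(L\log^2N)\big)$.*

Next we show that no distribution has a substantially larger gap.

**Theorem 4.3.** (Matching Upper Bound) *Let $p=\infty$, $N\ge D\ge2$ and $L\ge3$. Suppose that a network $f_{\rm clean}$ of depth at most $L$ has clean error at most $\varepsilon$. Then $\mathrm{Gen}_{L,\varepsilon}(\mathcal S)\le\operatorname{size}(f_{\rm clean})+O(ND)$. With probability at least $1-e^{-\varepsilon^2N/2}$, we also have*

$$\mathrm{Gen}_{L,\varepsilon}(\mathcal S)\le\operatorname{size}(f_{\rm clean})+O(\varepsilon^{-2}DL\log N)\cdot\mathrm{Mem}_L(\mathcal S).$$

**Proof Sketch.** The first bound is the construction of Li and Li. For the second, an interpolator of capacity well below $N$ generalizes on clean data automatically. Any other interpolator already has size $\tilde\Omega(N/L)$. $\square$

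At any fixed depth $L\ge3$, one distribution thus exhibits four levels of complexity:

$$\underbrace{\text{Clean Classifier}}_{O(1)}\ \ll\ \underbrace{\text{Robust Interpolator}}_{\tilde O(N)}\ \ll\ \underbrace{\text{CGRO Classifier}}_{\tilde\Theta(ND)}\ \ll\ \underbrace{\text{Robust Classifier}}_{\tilde\Omega(M)}.$$

Here $M$ may be taken quasi-polynomial in $N$, which changes only the logarithmic factors in the two middle terms.

**Remark 4.4.** (Robust Overfitting Is Not Tempered) Take $r=1$, $\gamma_1=3/2$ and $\gamma_2=1/2$. The linear classifier $t$ then has clean error zero and robust error $\varepsilon/2$. The minimal interpolators listed in Corollary 4.2 have robust error at least $1-\varepsilon$.

## 5 Analyzing When Clean Generalization Is Cheap

### 5.1 The Margin of the Clean Classifier

The clean classifier in Corollary 4.2 has margin exactly $\delta/2$. Any larger margin makes the price additive.

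**Theorem 5.1.** (Margin Threshold) *Let $p\in[1,\infty]$ and $r\in[0,\delta]$. Suppose that a network $f_{\rm clean}$ is 1-Lipschitz in $\ell_p$ and satisfies $yf_{\rm clean}(X)\ge\gamma>(\delta+r)/2$ on the support. For every robust interpolator $h$ there is a robust interpolator $F$ with $\mathcal L^r(F)=0$ and*

$$\operatorname{size}(F)\le\operatorname{size}(h)+2\operatorname{size}(f_{\rm clean})+4.$$

*Its depth is at most $\max\{\operatorname{depth}(h),\operatorname{depth}(f_{\rm clean})+1\}$.*

**Proof Sketch.** Let $f_{\rm clean}$ overrule $h$ wherever $|f_{\rm clean}|$ is large. It is never confidently wrong on a training ball. $\square$

Theorem 4.1 with $\gamma_1=\gamma_2=(1+r)/2$ shows that the conclusion fails at $\gamma=(\delta+r)/2$. The threshold is therefore exact for every test radius $r\in[0,\delta]$.

### 5.2 The View of Description Length

Without a margin, very cheap memorization still limits the price. The next bound does not involve the dimension.

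**Theorem 5.2.** (Exponential Upper Bound) *Let $p\in[1,\infty]$, $\varepsilon\in(0,1/2)$, $b\ge1$ and $N\ge3/\varepsilon$. Put*

$$n=\lceil2(1+b/\varepsilon)N\rceil,\qquad m=\lceil2^{1+b/\varepsilon}\ln(1/\varepsilon)\rceil.$$

*Suppose that a sample of size $n$ has $\mathrm{Mem}_K\le bn$ with probability at least $1-\tau$. If $f_{\rm clean}$ has clean error $\varepsilon_0$, then with probability at least $1-4\tau$,*

$$\mathrm{Gen}_{K,\varepsilon+\varepsilon_0}(\mathcal S)\le K(f_{\rm clean})+mbn+O(\log m).$$

**Proof Sketch.** On every event of mass at least $\varepsilon$, some short robust interpolator of $\mathcal S$ is correct with conditional probability at least $2^{-1-b/\varepsilon}$. Hence $m$ such interpolators cover all but $\varepsilon$ of the clean data. We follow them where they agree and use $f_{\rm clean}$ elsewhere. $\square$

For fixed $\varepsilon$ and growing $b$, the cost is $2^{(1+o(1))b/\varepsilon}$ bits per sample. This exponent cannot be improved.

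**Theorem 5.3.** (Exponential Lower Bound) *Let $p=\infty$, $\delta=1$, $\varepsilon\in(0,1/2)$ and $\zeta\in(0,1)$. For every large enough $b$ and all large $N$, there is a distribution in dimension $O_{b,\varepsilon}(\log N)$ that one coordinate classifies with margin $1/2$, and for which the following hold. The hypothesis of Theorem 5.2 is satisfied with $\tau\to0$ as $N\to\infty$, and with probability at least $1-1/N$,*

$$\mathrm{Gen}_{K,\varepsilon}(\mathcal S)\ge N\cdot2^{(1-\zeta)b/\varepsilon}.$$

**Proof Sketch.** Give the sparse examples mass slightly above $\varepsilon$. A memorizer only needs a set of codewords that contains the sampled ones and avoids the sampled ghosts. This takes about $\varepsilon\log J$ bits per sample, while clean generalization takes $\Omega(J)$. $\square$

## 6 Euclidean Perturbations

The catastrophic robust overfitting of Remark 4.4 also occurs in $\ell_2$.

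**Theorem 6.1.** (Euclidean Robust Overfitting) *Let $p=2$ and $\delta=1$, and let $\varepsilon,D,M$ be as in Theorem 4.1. There is a distribution on which the last coordinate has clean error zero and robust error $\varepsilon/2$, and for which items 2–4 of Theorem 4.1 hold with $r=1$.*

For the clean error we prove a weaker statement. It holds in every $\ell_p$ norm but concerns only exact minimizers of description length.

**Theorem 6.2.** (Shortest Interpolators Discard the Clean Classifier) *Let $p\in[1,\infty]$, $\delta=1$ and $\varepsilon\in(0,1/2)$. There is $c>0$ such that the following holds for all large $D$ and all $N\in[D,2^{cD}]$. There is a distribution on which a network of size $O(D)$ has clean error zero, while with probability at least $1-1/N$ every robust interpolator of least description length has clean error at least $1/2-\varepsilon$.*

**Proof Sketch.** Hide the clean rule in coordinates that the adversary can erase. Knowing the rule then lengthens the description without helping to fit the sample. $\square$

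## 7 Conclusion

A preference for small networks does not by itself explain the clean generalization in CGRO. Under $\ell_\infty$ perturbations, clean generalization can cost $\tilde\Theta(D)$ times as much as robust memorization, and networks that do not pay this price can be wrong almost everywhere. A clean margin above $\delta/2$ makes the price additive. Without a margin, the worst-case cost in bits per sample is exponential in the cost of memorization.

These are worst-case statements about representation, and they make no claim about gradient descent or image data. We leave two cases open. We do not know whether the factor $D$ for clean error occurs in $\ell_2$. Our separation in parameter count also does not cover networks whose depth and weight precision are both unrestricted.

## A Preliminary Lemmas

**Lemma A.1.** *There is an absolute constant $C_1$ such that for $V\ge1$, each of the families $\{\{f>0\}:\kappa(f)\le V\}$ and $\{\{f<0\}:\kappa(f)\le V\}$ has VC dimension at most $C_1V$.*

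*Proof.* For a fixed ReLU architecture with $W$ parameters and depth $L$, the sets $\{f>0\}$ have VC dimension $O(WL\log(2W))$ (Bartlett et al., 2019).

Delete all units that do not reach the output. A network of size $W$ then has at most $W$ hidden units and $W$ edges. It belongs to one of at most $(W+D+2)^{2W}$ architectures, each with at most $2W+1$ parameters. The networks with $WL\log(W+D)\le V$ therefore lie in $2^{O(V)}$ architectures, each of VC dimension $O(V)$. At most $2^V$ further networks have $K(f)\le V$.

By Sauer's lemma, the family cuts out at most $2^{O(V)}(en/V)^{O(V)}$ subsets of any $n\ge V$ points. This is less than $2^n$ once $n/V$ exceeds an absolute constant. The same argument applies to $-f$. $\square$

**Lemma A.2.** (VC Inequality) *There is an absolute constant $C_2$ with the following property. Take a family of sets of VC dimension at most $V$, where $V\ge1$, and $n\ge C_2V/\alpha^2$ i.i.d. points. With probability at least $1-e^{-\alpha^2n/2}$, every set in the family has empirical frequency within $\alpha$ of its probability.*

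This is the standard $O(\sqrt{V/n})$ bound on the expected maximal deviation (Vershynin, 2018, Section 8.3), combined with the bounded differences inequality.

**Lemma A.3.** (Separating Families) *Let $U\ge1$ and $a,a'\ge0$ be integers, and let $\beta\in(0,1)$. There is a family of at most*

$$1+(a+a')\ln(U+1)\,\beta^{-a}(1-\beta)^{-a'}$$

*subsets of $[U]$ with the following property. For all disjoint $P,R\subseteq[U]$ with $|P|\le a$ and $|R|\le a'$, some member contains $P$ and avoids $R$. Such a family can be computed from $(U,a,a')$.*

*Proof.* A random set containing each element independently with probability $\beta$ works for a given pair with probability at least $\pi=\beta^a(1-\beta)^{a'}$. There are at most $(U+1)^{a+a'}$ pairs. So $Z$ independent sets fail with probability at most $(U+1)^{a+a'}e^{-\pi Z}$, which is below 1 when $Z>(a+a')\ln(U+1)/\pi$. Exhaustive search finds a smallest family. $\square$

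## B Proof for Section 4

### B.1 The Codebook

Fix integers $M\ge3$ and $1\le J<M$, and put

$$U=M^5,\qquad k=9\big\lceil\sqrt{\log M}\,\big\rceil^2.$$

Then $k$ is a perfect square divisible by 3, and $\max\{36,9\log M\}\le k\le36\log M$. Split $[64Jk]$ into $k$ blocks of $64J$ elements. A *codeword* is a set with one element in each block. A *codebook* is a list $w_1,\dots,w_U$ of codewords.

A *layout* consists of *real* indices $\rho_a\in[U]$ and *ghost* indices $g_{a,j}\in[U]$, for $a\in[M]$ and $j\in[J]$. We write $A_a=\bigcup_jw_{g_{a,j}}$. The layout is *good* if all its indices are distinct and

$$|w_u\cap A_a|\le k/3\qquad\text{for all }a\in[M]\text{ and }u\notin\{g_{a,1},\dots,g_{a,J}\}.\tag{1}$$

**Lemma B.1.** *There is a codebook, computable from $(J,M)$, for which a uniformly random layout is good with probability at least $1-1/M$.*

*Proof.* Draw the codebook uniformly as well. The layout has at most $M^2$ indices, so two of them coincide with probability at most $M^4/(2U)=1/(2M)$.

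Condition on the layout, and fix $a,u$ as in (1). The codeword $w_u$ is independent of $A_a$, which occupies at most a $1/64$ fraction of each block. The inequality in (1) thus fails with probability at most $\binom{k}{k/3}64^{-k/3}\le2^{-k}\le M^{-9}$. There are at most $M^6$ pairs $(a,u)$, so the total failure probability is at most $1/M$.

By averaging, some codebook works. Take the lexicographically first one. $\square$

We fix this codebook from now on.

### B.2 Ghosts Force Errors

An *embedding* assigns a sparse point $x(u)$ and a probe $z(u)$ to each $u\in[U]$, and a dense point $d(A)$ to each union $A$ of $J$ codewords. These points lie in $\mathbb R^D$, and we require

$$\|z(u)-x(u)\|_p\le r,\qquad\|z(u)-d(A)\|_p\le1\ \text{ whenever }w_u\subseteq A.\tag{2}$$

An embedding, a layout and a number $\eta\in(0,1)$ define a distribution. Draw $a\in[M]$ and a sign $\xi\in\{-1,1\}$ uniformly, and output

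$$(X,y)=\begin{cases}(\xi\,d(A_a),\ \xi)&\text{with probability }\eta\quad\text{(dense)},\\(\xi\,x(\rho_a),\ -\xi)&\text{with probability }1-\eta\quad\text{(sparse)}.\end{cases}\tag{3}$$

**Lemma B.2.** *For $\eta\in(0,1)$ and $\alpha\in(0,1/3)$ there are $c_0,N_0>0$ with the following property. If $M\ge N_0^3$, then every embedding has a good layout for which both statements below hold.*

*(a) Let $\max\{N_0,J\}\le N\le M^{1/3}$. With probability at least $1-1/N$, every $f$ with $\kappa(f)\le c_0NJ$ and robust training error at most $\alpha\eta/4$ satisfies $\mathcal L^r(f)\ge(1-\eta)(1-3\alpha)$.*

*(b) Every $f$ with $\kappa(f)\le c_0M$ and $\mathcal L^1(f)\le\alpha\eta/2$ satisfies the same inequality.*

*Proof.* Put $c_0=\alpha^2\eta/(4C_1C_2)$ and take $N_0\ge1/c_0$ large.

**Step 1: the sample.** The *pattern* of a sample records the type, the number $a$ and the sign $\xi$ of each example. Its law does not depend on the layout. Let $I_\xi\subseteq[M]$ be the set of numbers of the dense examples with sign $\xi$. Call the pattern *regular* if $|I_\xi|\ge\eta N/4$ for both signs.

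The $N$ numbers are distinct except with probability $N^2/(2M)\le1/(2N)$. By the Chernoff bound, each sign has at least $\eta N/4$ dense examples except with total probability $2e^{-\eta N/16}\le1/(4N)$. So the pattern is regular with probability at least $1-3/(4N)$.

**Step 2: the layout.** Define

$$P_{f,\xi}=\{u\in[U]:\xi f(\xi z(u))>0\}.$$

These sets do not depend on the layout. By Lemma A.1, for fixed $\xi$ and $\kappa(f)\le V$ they form a family of VC dimension at most $C_1V$.

Fix a regular pattern and draw the layout uniformly. For each sign, the ghosts $(g_{a,j})_{a\in I_\xi,\,j\in[J]}$ and the real indices $(\rho_a)_{a\in[M]}$ are two i.i.d. uniform samples from $[U]$. Each has at least $\eta NJ/4$ members, since $M\ge N^3\ge NJ$. By Lemma A.2, the following holds except with probability $4e^{-\alpha^2\eta N/8}$. For both signs and all $f$ with $\kappa(f)\le c_0NJ$,

$$\frac{\#\{a\in[M]:\rho_a\in P_{f,\xi}\}}{M}\ \ge\ \frac{\#\{(a,j)\in I_\xi\times[J]:g_{a,j}\in P_{f,\xi}\}}{|I_\xi|J}-2\alpha.\tag{4}$$

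For a fixed layout, let $\varphi_N$ be the probability that the pattern is regular and this statement fails. By Markov's inequality, the fraction of layouts with $\varphi_N>1/(4N)$ for some admissible $N$ is at most

$$\sum_{N\ge N_0}16Ne^{-\alpha^2\eta N/8}\le\frac14.$$

Similarly, (4) holds with $I_\xi=[M]$ for all $f$ with $\kappa(f)\le c_0M$, except for a fraction $4e^{-\alpha^2M/2}\le1/4$ of layouts. More than half of all layouts are good. We fix a good layout outside both exceptional sets.

**Step 3: the error.** With probability at least $1-1/N$, the pattern is regular and (4) holds. Let $f$ be as in (a). It fails on at most $\alpha\eta N/4\le\alpha|I_\xi|$ training balls. So for at least a $1-\alpha$ fraction of $a\in I_\xi$, it has sign $\xi$ throughout the ball around $\xi d(A_a)$. By (2), all ghosts of such an $a$ lie in $P_{f,\xi}$.

By (4), at least a $1-3\alpha$ fraction of the real indices lie in $P_{f,\xi}$. For such an index, the test point $\xi x(\rho_a)$ has label $-\xi$. But $f$ has sign $\xi$ at $\xi z(\rho_a)$, which is within distance $r$ of that point. This proves (a).

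For (b), the dense points of each sign have total mass $\eta/2$. So $f$ is robustly correct on at least a $1-\alpha$ fraction of them, and the same argument applies with $I_\xi=[M]$. $\square$

### B.3 Proof of Theorem 4.1

Take $J=\lfloor(D-2)/(64k)\rfloor$, $\eta=\varepsilon/2$ and $\alpha=\varepsilon/6$. If $c$ is small enough, then $J\ge1$ and $J=\Omega(D/\log M)$.

We write a point as $(v,s,t)$ with $v\in\mathbb R^{64Jk}$ and $s,t\in\mathbb R$. Unused coordinates are zero and are omitted. Since $\gamma_1+\gamma_2\le1+r$, there is $t_0$ with $|t_0+\gamma_1|\le r$ and $|t_0-\gamma_2|\le1$. Set

$$x(u)=(\mathbf 1+2\cdot\mathbf 1_{w_u},\,2,\,-\gamma_1),\qquad z(u)=(\mathbf 1+2\cdot\mathbf 1_{w_u},\,2,\,t_0),\qquad d(A)=(2\cdot\mathbf 1_A,\,2,\,\gamma_2).$$

If $w_u\subseteq A$, the $v$-coordinates of $z(u)$ and $d(A)$ form pairs $(3,2)$, $(1,2)$ or $(1,0)$. Hence (2) holds. Take the layout from Lemma B.2 and the distribution (3).

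The random sign balances the labels, and item 1 holds by construction. By (1), each real codeword has an element outside $A_a$. In that coordinate the sparse point equals 3 and the dense point equals 0. Points with different signs $\xi$ differ by 4 in the coordinate $s$. So the class distance is at least 3.

We have $(1-\eta)(1-3\alpha)\ge1-\varepsilon$ and $\alpha\eta/4=\varepsilon^2/48$. Item 3 follows from Lemma B.2(a). Item 4 follows from Lemma B.2(b), because $\mathcal L^1\ge\mathcal L^r$.

For item 2, define

$$\psi_u(v,s,t)=\sigma\Big(\sum_{j\in w_u}v_j-\frac{5k}3\Big).$$

This nonnegative neuron has three properties.

- **(N1)** $\psi_u\ge4$ on the ball around $x(u)$. There the sum is at least $2k$, and $k/3\ge4$.
- **(N2)** $\psi_u=0$ on the ball around $d(A)$ if $|w_u\cap A|\le k/3$. There the sum is at most $k+2|w_u\cap A|$.
- **(N3)** $\psi_u=0$ on the balls around all points $-x(u')$ and $-d(A)$. There the sum is at most $k$.

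For $Q\subseteq[U]$ and $Z=(v,s,t)$, let

$$h_Q(Z)=s-\sum_{u\in Q}\psi_u(Z)+\sum_{u\in Q}\psi_u(-Z).\tag{5}$$

**Claim.** *If $Q$ contains the index of every sparse training example and no ghost of a dense training example, then $h_Q$ is a robust interpolator.*

Since $h_Q$ is odd, it suffices to check examples with $\xi=1$. On their balls $s\in[1,3]$, and the last sum vanishes by (N3). On a dense ball, (1) and (N2) give $h_Q=s\ge1$. On a sparse ball, (N1) gives $h_Q\le3-4<0$. This proves the claim.

Let $Q$ be the set of indices of the sparse training examples. It contains no ghost, because the layout is good. The network $h_Q$ has depth at most 2 and size $O(Nk)$. It can be computed from $D$, $M$ and at most $N$ indices in $[M^5]$, so $K(h_Q)=O(N\log M)$. $\square$

### B.4 Proof of Corollary 4.2

By item 2, a shortest interpolator has capacity $O(N\log N)$. A smallest interpolator of depth at most $L$ has capacity $O(NL\log^2N)$. Both are $o(ND/\log N)$, so item 3 applies.

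Since $\varepsilon<1-\varepsilon$, item 3 also shows that a robust interpolator with clean error at most $\varepsilon$ has capacity $\Omega(ND/\log N)$. This gives the lower bound on its size. $\square$

### B.5 Proof of Theorem 4.3

Choose $\theta>0$ such that the class distance exceeds $2\delta+\theta$. Define

$$B_X(Z)=\sigma\Big(1-\frac1\theta\sum_{j}\big[\sigma(Z_j-X_j-\delta)+\sigma(X_j-\delta-Z_j)\big]\Big).\tag{6}$$

This nonnegative function equals 1 within $\ell_\infty$ distance $\delta$ of $X$, and it vanishes at distance $\delta+\theta$ or more. Let

$$F=f_{\rm clean}+\Lambda\sum_iy_iB_{X_i},$$

where $\Lambda$ exceeds $|f_{\rm clean}|$ on all training balls. Within distance $\delta$ of a support point with label $y$, only terms with $y_i=y$ can be nonzero. So $F$ is a robust interpolator, and it is correct at every support point where $f_{\rm clean}$ is correct. It has depth at most $L$ and size at most $\operatorname{size}(f_{\rm clean})+O(ND)$.

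For the second bound, the error sets $\{(X,y):yf(X)\le0\}$ with $\kappa(f)\le V$ have VC dimension at most $2C_1V$. Put $V=\varepsilon^2N/(2C_1C_2)$. If $V<1$, the first bound already implies the second. Otherwise Lemma A.2 shows that, with the stated probability, every robust interpolator with $\kappa\le V$ has clean error at most $\varepsilon$.

Let $W=\mathrm{Mem}_L(\mathcal S)$. If $WL\log(W+D)\le V$, then $\mathrm{Gen}_{L,\varepsilon}(\mathcal S)=W$. If not, then $N=O(\varepsilon^{-2}L\log N)\cdot W$, and the first bound finishes the proof. $\square$

## C Proof for Section 5

### C.1 Proof of Theorem 5.1

Put $\theta=\max\{\delta-\gamma,0\}$. The hypothesis gives $\theta<\gamma-r$. Let

$$G=\sigma(f_{\rm clean}-\theta)-\sigma(-f_{\rm clean}-\theta),\qquad F=h+\Lambda G.$$

On a training ball with label $y$ we have $yf_{\rm clean}\ge\gamma-\delta\ge-\theta$, so $yG\ge0$. Thus $F$ is a robust interpolator for every $\Lambda\ge0$.

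Within distance $r$ of a support point with label $y$, we have $yG\ge\gamma-r-\theta>0$. The function $h$ is bounded on this bounded region, so a large $\Lambda$ gives $\mathcal L^r(F)=0$. The size and depth bounds follow from the formula. $\square$

### C.2 Proof of Theorem 5.2

Extend $\mathcal S$ by an independent sample $\mathcal S'$ of size $n-N$. By Markov's inequality, with probability at least $1-4\tau$ the sample $\mathcal S$ satisfies

$$\mathbb P_{\mathcal S'}\big[\mathrm{Mem}_K(\mathcal S\cup\mathcal S')\le bn\big]\ge3/4.$$

Fix such an $\mathcal S$. Let $\mathcal H$ be the set of its robust interpolators with $K\le bn$, so that $1\le|\mathcal H|\le2^{bn}$.

Let $E$ be an event of mass at least $\varepsilon$ under $\mathcal D$, and put

$$q=\max_{h\in\mathcal H}\mathbb P[yh(X)>0\mid E],\qquad\nu=\lfloor\varepsilon(n-N)\rfloor.$$

A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas and Buhrman, 1980). So with probability at least $1/4$, the sample $\mathcal S'$ has at least $\nu$ points in $E$ and some $h\in\mathcal H$ is correct on all of $\mathcal S'$. Given that there are at least $\nu$ such points, the first $\nu$ of them are i.i.d. from $\mathcal D$ conditioned on $E$. A union bound gives $1/4\le2^{bn}q^\nu$.

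Our choice of $n$ and the condition $\varepsilon N\ge3$ imply

$$(1+b/\varepsilon)\nu\ \ge\ bn+\varepsilon n-(1+b/\varepsilon)(\varepsilon N+1)\ \ge\ bn+2.$$

Therefore $q\ge2^{-1-b/\varepsilon}$.

Choose $h_1,h_2,\ldots\in\mathcal H$ greedily. At each step, let $E$ be the event that all earlier choices are wrong, and take a maximizer in the definition of $q$. After at most $m$ steps, $E$ has mass at most $\varepsilon$. Define

$$F=\max\Big\{\min_jh_j,\ \min\big\{f_{\rm clean},\max_jh_j\big\}\Big\}.$$

This is a ReLU network with $K(F)\le K(f_{\rm clean})+mbn+O(\log m)$. It lies between $\min_jh_j$ and $\max_jh_j$, so it is a robust interpolator. It has sign $y$ whenever $f_{\rm clean}$ and at least one $h_j$ have sign $y$. Its clean error is therefore at most $\varepsilon+\varepsilon_0$. $\square$

### C.3 Proof of Theorem 5.3

Use the embedding of Section B.3 with $r=0$, $\gamma_1=\gamma_2=1/2$ and

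$$J+1=\big\lfloor2^{(b-2)/((1+\zeta)\varepsilon)}\big\rfloor,\qquad M=N^3,\qquad D=64Jk+2.$$

Define $\eta$ by $1-\eta=(1+\zeta/2)\varepsilon$, and choose $\alpha>0$ so that $(1-\eta)(1-3\alpha)>\varepsilon$. Take the layout from Lemma B.2.

With probability at least $1-1/N$, part (a) of that lemma gives $\mathrm{Gen}_{K,\varepsilon}(\mathcal S)>c_0NJ$. The constant $c_0$ depends only on $\varepsilon$ and $\zeta$, and $1/(1+\zeta)>1-\zeta$. Hence $c_0J\ge2^{(1-\zeta)b/\varepsilon}$ for large $b$.

Now draw $n$ examples. With probability tending to 1, at most $n_1=\lfloor(1+\zeta)\varepsilon n\rfloor$ of them are sparse. The dense ones have at most $nJ$ ghosts in total.

Apply Lemma A.3 with $a=n_1$, $a'=nJ$ and $\beta=1/(J+1)$, and note that $(1-\beta)^{-nJ}\le e^n$. Some member $Q$ of the family satisfies the hypothesis of the claim in Section B.3, so $h_Q$ is a robust interpolator. We describe it by the integers $J,M,n,n_1$ and the position of $Q$ in the family. For large $N$ this gives

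$$K(h_Q)\le n_1\log(J+1)+n\log e+O(\log N)\le(b-2)n+1.45n+O(\log N)\le bn.\qquad\square$$

## D Proof for Section 6

### D.1 Proof of Theorem 6.1

Take $J,\eta,\alpha$ as in Section B.3, and put $\theta=1/(2J)$. Define a base point and unit vectors by

$$o=\Big(\mathbf 1,\,2,\,\frac1{10}\Big),\qquad e_u=\Big(\frac{4}{5\sqrt k}\mathbf 1_{w_u},\,0,\,-\frac35\Big).$$

The embedding is

$$x(u)=o+\Big(2+\frac\theta2\Big)e_u,\qquad z(u)=o+\Big(1+\frac\theta2\Big)e_u,\qquad d(A)=o+\frac{5\theta}{4\sqrt k}(\mathbf 1_A,0,0).$$

We have $\langle e_u,d(A)-o\rangle=\theta|w_u\cap A|/k$. Since $|A|\le Jk$, we also have $\|d(A)-o\|_2^2\le2\theta^2J=\theta$. If $w_u\subseteq A$, then

$$\|z(u)-d(A)\|_2^2\le(1+\theta/2)^2-2\theta(1+\theta/2)+\theta\le1.$$

So (2) holds with $r=1$, and Lemma B.2 gives items 3 and 4 as before.

If $|w_u\cap A|\le k/3$, then $\langle e_u,x(u)-d(A)\rangle\ge2+\theta/6$. Points with different signs $\xi$ differ by 4 in $s$. Hence the class distance exceeds 2. The last coordinate has margin $1/10$ on dense points and margin above $11/10$ on sparse points. Its clean error is zero and its robust error is $\eta=\varepsilon/2$.

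For item 2, use the neurons

$$\psi_u(Z)=\frac{24}{\theta}\,\sigma\Big(\langle e_u,Z-o\rangle-1-\frac\theta3\Big).$$

On the ball around $x(u)$ the argument of $\sigma$ is at least $\theta/6$, which gives (N1). The formula for $\langle e_u,d(A)-o\rangle$ gives (N2). If $X$ is any $x(u')$ or $d(A)$, then

$$\langle e_u,-X-o\rangle\le-\tfrac85\sqrt k+\tfrac3{25}<0,$$

which gives (N3). Each neuron has $O(k)$ weights, and they are rational because $k$ is a square. The network (5) proves item 2. $\square$

### D.2 Proof of Theorem 6.2

Let $d=\lfloor D/2\rfloor$ and $M=2^d$. Draw a uniformly random table $T:\{0,3\}^d\to\{-1,1\}$ and, independently, a uniformly random nonempty set $w\subseteq[d]$. Write $\chi_w(v)=(-1)^{\sum_{j\in w}v_j}$.

To generate an example, draw $u\in\{0,3\}^d$ uniformly and set $y=T(u)$. Then draw $v\in\{0,1\}^d$ uniformly subject to $\chi_w(v)=y$, and set $X=(u,v/d)$, padded with a zero if $D$ is odd. The class distance is at least 3. A zigzag function of $\sum_{j\in w}v_j$ computes the label with size $O(D)$.

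**A short interpolator.** For $Q\subseteq\{0,3\}^d$, consider $-1+2\sum_{u\in Q}B_u$. Here $B_u$ is the function (6) on the first $d$ coordinates, with $\theta=1$. This network is a robust interpolator whenever $Q$ contains the $u$-parts of the positive training examples and avoids those of the negative ones.

Apply Lemma A.3 with $\beta=1/2$ and with $a,a'$ the numbers of positive and negative examples. It gives $\mathrm{Mem}_K(\mathcal S)\le V$ for some fixed $V=N+O(\log N)$.

**Short interpolators are inaccurate.** Fix a network $f$ with $K(f)\le V$, and put $\phi(u,v)=\operatorname{sgn}f(u,v/d)$. Its clean accuracy is at most $(1+\mathbb E[y\phi])/2$. The pair $(u,v)$ has density $1+T(u)\chi_w(v)$ with respect to the uniform law. Therefore

$$\mathbb E[y\phi]=\mathbb E_u\big[T(u)\,\mathbb E_v\phi(u,v)\big]+\mathbb E_v\big[\chi_w(v)\,\mathbb E_u\phi(u,v)\big],$$

where the expectations on the right are uniform. By Hoeffding's inequality, the first term exceeds $\varepsilon$ with probability at most $e^{-\varepsilon^2M/2}$ over $T$. By Parseval's identity, the second exceeds $\varepsilon$ for at most $\varepsilon^{-2}$ sets $w$.

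The point $(u_i,0)$ lies in the $i$-th training ball. So robust interpolation requires $\phi(u_i,0)=T(u_i)$ for all $i$. Given distinct $u_1,\dots,u_N$, this event has probability at most $2^{-N}$ and is independent of $w$.

Now take a union bound over the at most $2^V$ networks. The probability that one of them is a robust interpolator with clean accuracy above $1/2+\varepsilon$ is at most

$$\frac{N^2}{M}+2^Ve^{-\varepsilon^2M/2}+\frac{2^{V-N}}{\varepsilon^2(M-1)}.$$

This is at most $1/N$ when $D$ is large and $N\le2^{cD}$ for a small enough $c$. By averaging, some fixed pair $(T,w)$ satisfies the same bound. $\square$
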